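\documentclass[10pt, journal, compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact Stability Limits of Greedy User-AP Association in Wireless Caching Networks with Static Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Greedy user-AP association, as in the PUARA scheme of Huang \textit{et al.}, is analyzed through its per-slot approximation ratio of $1/2$. We determine how far the resulting stability guarantee can be improved, for static links and bounded traffic with long-run rates. Suppose that each AP caches $N$ of $F$ file types and that each link is weighted by the longest queue it can serve. If link rates are equal and ties among a user's APs are broken in a fixed order, the worst-case fraction of the capacity region that is stabilized is exactly $1-1/(1+G(e^{1/G}-1))$, where $G=F-N+1$. This equals $1-1/e$ for full caches and about $0.565$ when each cache misses one type. The matching example uses periodic traffic. If link rates may differ, the fraction is exactly $1/2$, and our example is unstable even under independent or constant arrivals. With unequal rates and the summed weights printed in PUARA, the fraction is exactly $1/(2N)$ for $F\ge 2N-1$, when stability is required from every initial backlog. All results hold for any finite prediction windows.
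\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{C}{aching} at wireless access points (APs) shortens the path from content to users, but it restricts which AP can serve which request. A user may be within range of many APs, yet it can join only one at a time and can download only what that AP stores. The association must therefore follow both the backlogs and the caches.

Huang \textit{et al.} \cite{puara} proposed PUARA for this task. In each time slot, it weights every link by its rate and by the user's actual and predicted backlog, and then selects links greedily. Its analysis rests on the fact that greedy selection collects half of the maximum weight. For a single slot, this factor is already tight with two APs and equal rates: a flexible user may take the only AP available to another user.

The neglected user, however, soon has the longer queue and chooses first. To destabilize the network, bad slots must combine so that a whole set of queues falls behind together. This raises the question that we study: what fraction of the capacity region does greedy association stabilize in the long run, and how does it depend on the caches? We answer it for static links, as follows.
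\begin{itemize}
\item[$\diamond$] \textbf{A Guarantee Above One Half:} Let rates be equal, let each link be weighted by the longest queue it can serve, and let ties among a user's APs follow a fixed order. We prove a guarantee that depends only on the number $F-N$ of types missing from a cache and the number $\Delta$ of APs in a user's range. For fixed $F-N$, it stays bounded away from $1/2$ in arbitrarily large networks.
\item[$\diamond$] \textbf{A Matching Example:} For each $F$ and $N$ and infinitely many $\Delta$, we build a network in which periodic traffic just above this guarantee causes instability. The worst-case constant is thus determined for every $F$ and $N$.
\item[$\diamond$] \textbf{Unequal Rates:} With unequal rates, $1/2$ cannot be improved, even with full caches, three APs per user and independent arrivals. PUARA as printed sums the backlogs of all cached types instead of taking their maximum. For $F\ge2N-1$ and arbitrary initial backlogs, this costs a further factor of exactly $N$.
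\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:results} states the results, Section \ref{sec:numbers} evaluates them, and Section \ref{sec:end} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{Predictive scheduling:}
The lookahead model is due to L. Huang \textit{et al.} \cite{pbp}. They showed that, under fully efficient service, actual and predicted backlog together evolve as an ordinary queue with shifted arrivals. We use this reduction. The passage from a per-slot approximation ratio to a fraction of the capacity region is standard \cite{linshroff}. If a queue may use several ON/OFF servers at once, a greedy rule is throughput optimal \cite{halabian}. The losses studied here arise because a user joins only one AP.

\textbf{Greedy link scheduling:}
The closest results concern networks with one queue per link. Dimakis and Walrand \cite{dw} introduced local pooling, and we follow their fluid argument on the set of longest queues. Joo \textit{et al.} \cite{joo} identified the efficiency ratio of greedy matching with a local pooling factor and proved the lower bound $d/(2d-1)$ for maximum degree $d$. Our first example borrows their device of adding work just before it is to be served. Birand \textit{et al.} \cite{birand} characterized the graphs with factor one and studied graphs with small factors, such as the Desargues graph. Reddy \textit{et al.} \cite{reddy} extended the theory to fading. As in \cite{joo,reddy}, our worst case ranges over traffic that may be correlated across slots and queues.

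In a caching network, one queue can be served over many links. Our bound reduces to the form $d/(2d-1)$ when every link has its own queue, and we claim no novelty for that endpoint. Our example there is a relative of the Kneser graph decomposition in \cite{fox}. The new part is the exact gain obtained when links share queues.

\textbf{Greedy matching with preferences:}
The constant $1-1/e$ is familiar from matching with a uniformly random priority order \cite{kvv,krysta} and from fair random assignment \cite{bm}. Ratios of the form $1-(1-1/d)^k$ occur in online allocation with bounded degrees \cite{nw}. In our setting, the order is dictated by the backlogs and its long-run distribution can be arbitrary, so these results do not apply.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Network and Cache Placement}
There are finitely many users, numbered APs, and $F$ file types. AP $h$ caches a set $\mathcal F_h$ of $N\le F$ types. Each link $(u,h)$ has a constant rate $C_{uh}>0$, and each user has at most $\Delta$ links. A network has \textit{unit rates} if every $C_{uh}$ equals one.

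A \textit{schedule} $S$ is a set of triples $(u,h,f)$, with $(u,h)$ a link and $f\in\mathcal F_h$, in which each user appears at most once and each AP at most $M$ times. An AP that appears $M$ times is \textit{full}. Queue $(u,f)$ is offered service $\mu_{uf}(S)=C_{uh}$ if $(u,h,f)\in S$, and zero if there is no such $h$. Thus an associated user receives its whole link rate, as in Algorithm 2 of \cite{puara}. We omit queues that no link can serve.

The \textit{capacity region} $\Lambda$ consists of the nonnegative vectors dominated by a convex combination of the vectors $\mu(S)$.

\subsection{Traffic and Predictive Scheduling}
Let $Q_{uf}(t)$ count the unserved type-$f$ data of user $u$, including the data in its prediction window of finite size $D_u$. Let $A(t)$ be the data that enter the windows at the end of slot $t$. By \cite[Theorem 3]{pbp},
\begin{equation}
Q(t+1)=\big[Q(t)-\mu(S(t))\big]^++A(t).
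\end{equation}
For bounded requests, the actual backlog differs from $Q(t)$ by a bounded amount. The windows therefore play no further role.

\textbf{Definition 1:} Traffic is \textit{admissible with rate $\lambda$} if $A(t)$ is nonnegative and uniformly bounded, $A_{uf}\equiv0$ whenever $\lambda_{uf}=0$, and $\frac1t\sum_{s<t}A(s)\to\lambda$ almost surely.

\subsection{Greedy Association}
Fix $V>0$ and consider the link weights
\begin{align}
w^{\max}_{uh}&=C_{uh}\max_{f\in\mathcal F_h}(V+Q_{uf}),\\
w^{\rm sum}_{uh}&=C_{uh}\sum_{f\in\mathcal F_h}(V+Q_{uf}).
\end{align}
The greedy scheme scans the links in nonincreasing order of weight. It accepts a link if the user is still free and the AP is not full. The user then downloads from a longest queue among the types cached at that AP. We call the two variants the \textit{max rule} and the \textit{sum rule}.

The sum rule uses the weights printed in \cite{puara}. The max rule is the greedy algorithm for the per-slot objective $\sum_{u,f}(V+Q_{uf})\mu_{uf}$ of that paper, on which its ratio $1/2$ is based. The two rules coincide when $N=1$.

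Tie-breaking is \textit{consistent} if links of the same user with equal weights are scanned in increasing order of AP index. All other ties may be broken in any way that depends only on the information available so far.

\textbf{Definition 2:} The \textit{efficiency ratio} of a rule on a network is the supremum of all $\sigma$ such that $Q(t)/t\to0$ almost surely for all admissible traffic with rate in $\sigma\Lambda$, every initial backlog, and every consistent tie-breaking.

\section{Performance Analysis of Greedy Association}\label{sec:results}

\subsection{Equal Link Rates}
Put $G=\min\{F-N+1,\Delta\}$ and define
\begin{equation}\label{eq:gamma}
\gamma(G,\Delta)=\frac{G\alpha}{1+(G-1)\alpha},\quad
\alpha=1-\Big(1-\frac1\Delta\Big)^{\Delta/G}.
\end{equation}

\begin{theorem}\label{thm:lower}
\textit{Consider a network with unit rates, any $M$ and $V$, and admissible traffic with rate in $\sigma\Lambda$, where $\sigma<\gamma(G,\Delta)$. Under the max rule with consistent tie-breaking, $Q(t)/t\to0$ almost surely from every initial backlog. If the requests are also i.i.d.\ across slots, then
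\begin{equation}\label{eq:strong}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q(t)\|<\infty.
\end{equation}
The same holds for the sum rule if $N=1$ or $N=F$.}
\end{theorem}
The proof is in Appendices \ref{app:pool} and \ref{app:fluid}. The next theorem shows that the constant cannot be raised.

\begin{theorem}\label{thm:upper}
\textit{Let $F\ge N\ge1$, $M\ge1$ and $\Delta\ge2$, and suppose that $G$ divides $\Delta$. There is a network with unit rates and these parameters that has the following property. For every $\varepsilon>0$, some deterministic, eventually periodic traffic with rate in $(\gamma(G,\Delta)+\varepsilon)\Lambda$ makes the backlog grow linearly from $Q(0)=0$. This holds for both rules, every $V$ and every consistent tie-breaking. Each user requests at most one type per slot.}
\end{theorem}
The proof is in Appendix \ref{app:example}.

The function $\gamma(G,\Delta)$ decreases in $\Delta$, and so does $\gamma(\Delta,\Delta)=\Delta/(2\Delta-1)$. Letting $\Delta$ grow through the multiples of $F-N+1$ gives the exact worst case.

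\begin{corollary}
\textit{Fix $F$, $N$ and $M$, and let $G=F-N+1$. The infimum of the efficiency ratio of the max rule over networks with unit rates is
\begin{equation}
1-\frac1{1+G(e^{1/G}-1)}=\frac12+\frac1{8G}+O(G^{-2}).
\end{equation}
For $N=F$, it equals $1-1/e$ under both rules.}
\end{corollary}

\textbf{Remark 1:} Maximality says only that all APs of an unserved user are full. With a fixed order, a served user gives information too: every earlier AP that caches the downloaded type is full. Larger caches make this apply to more APs, which is the source of the gain.

\textbf{Remark 2:} The fixed order is necessary. With arbitrary tie-breaking, which \cite{puara} allows, instability can occur just above $\Delta/(2\Delta-1)$ even for $N=F$. Also, the traffic in Theorem \ref{thm:upper} can be made i.i.d.\ across slots, provided that ties between different users are broken unfavorably and a user may request $G$ types in one slot. Both variants are proved at the end of Appendix \ref{app:example}.

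\subsection{Unequal Link Rates}

\begin{theorem}\label{thm:rates}
\textit{Let $F\ge N\ge1$, $\nu=\min\{N,F-N+1\}$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] On every network, the efficiency ratio is at least $1/2$ for the max rule and at least $1/(2N)$ for the sum rule.
\item[(b)] There are a network with $M=1$ and $\Delta=3$, and a rate $\lambda\in(\frac12+\varepsilon)\Lambda$ with a single requested type, such that the following holds for both rules and for all admissible traffic with rate $\lambda$. From $Q(0)=0$, the backlog grows linearly with probability tending to one as $V\to\infty$.
\item[(c)] There are a network with $M=1$ and $\Delta=3$, a rate $\lambda\in(\frac1{2\nu}+\varepsilon)\Lambda$ and a vector $q^0$ such that the following holds for the sum rule, every $V$, and all admissible traffic with rate $\lambda$. From $Q(0)=Rq^0$, the backlog grows linearly with probability tending to one as $R\to\infty$.
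\end{enumerate}
None of these statements depends on the tie-breaking.}
\end{theorem}
The proof is in Appendix \ref{app:rates}.

\textbf{Remark 3:} Dividing all rates and request sizes by a constant is equivalent to multiplying $V$ by it. Hence, for every $V$, the worst-case efficiency ratio of the max rule is exactly $1/2$. That of the sum rule is exactly $1/(2N)$ when $F\ge2N-1$.

\textbf{Remark 4:} Part (b) covers i.i.d.\ traffic well inside $\Lambda$. The backlog bound in \cite[Theorem 1]{puara} therefore needs a restriction on the load beyond the slack condition assumed there. Part (c) shows that, to guarantee half of the region from every initial backlog, the sum should be replaced by the maximum.

\section{Numerical Values}\label{sec:numbers}
Table \ref{tab} evaluates (\ref{eq:gamma}). For comparison, its last column gives the value $\Delta/(2\Delta-1)$ known for one queue per link.

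\begin{table}[h]
\caption{Exact worst-case efficiency ratio of the max rule with unit rates, to three decimals}\label{tab}
\centering
\begin{tabular}{c|cccc|c}
\hline\hline
$F-N$ & $0$ & $1$ & $2$ & $3$ & $\Delta/(2\Delta-1)$\\
\hline
$\Delta=12$ & 0.648 & 0.578 & 0.555 & 0.544 & 0.522\\
$\Delta\to\infty$ & 0.632 & 0.565 & 0.543 & 0.532 & 0.500\\
\hline
\end{tabular}
\end{table}

The simulations in \cite{puara} use $F=4$, $N=3$ and nine APs. If their fading links are replaced by static links of equal rate, Theorem \ref{thm:lower} guarantees more than $0.58$ for the max rule. Over all static networks with $F=4$ and $N=3$, the worst-case ratio of the sum rule lies between $1/6$ and $1/4$.

\section{Conclusions}\label{sec:end}
We determined the worst-case efficiency ratio of the max rule on static links. With equal rates and consistent tie-breaking, it falls from $1-1/e$ toward $1/2$ as more types are missing from each cache. With unequal rates, it is $1/2$ for every cache size. Our equal-rate example uses correlated traffic, and we do not know whether independent arrivals allow a larger constant. The exact ratio of the sum rule also remains open for equal rates with $1<N<F$, and is not determined here for unequal rates with $F<2N-1$.

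\appendices

\section{A Pooling Inequality}\label{app:pool}
Assume unit rates and write $\gamma=\gamma(G,\Delta)$. Let $P$ be a nonempty set of queues. Call a link $(u,h)$ a \textit{$P$-link} if $(u,f)\in P$ for some $f\in\mathcal F_h$. Let $\mathcal H_P\neq\emptyset$ be the set of APs with a $P$-link.

We say that user $u$ \textit{passes} AP $h$ in a schedule $S$ if either $u$ does not appear in $S$, or $(u,h',f)\in S$ for some $h'>h$ and $f\in\mathcal F_h$. A schedule is \textit{$P$-greedy} if it serves only queues in $P$ and, for every $P$-link $(u,h)$, AP $h$ is full whenever $u$ passes it.

\begin{lemma}\label{lem:greedy}
\textit{Suppose that every queue in $P$ is strictly longer than every queue outside $P$. Under the max rule with consistent tie-breaking, the triples that serve $P$ form a $P$-greedy schedule.}
\end{lemma}
\begin{IEEEproof}
The $P$-links are scanned first, and an accepted link serves $P$ exactly when it is a $P$-link. Let $(u,h)$ be a $P$-link. If $u$ receives no $P$-link, then $h$ was full when $(u,h)$ was scanned. If $u$ downloads $f\in\mathcal F_h$ from $h'>h$, then $w^{\max}_{uh}\ge V+Q_{uf}=w^{\max}_{uh'}$. By consistency, $(u,h)$ was scanned before $(u,h')$, while $u$ was free. Again $h$ was full.
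\end{IEEEproof}

Now let $S$ be a random $P$-greedy schedule with any distribution. Define
\begin{align*}
x_{uhf}&=\Pr\{(u,h,f)\in S\}, & x_{uh}&=\textstyle\sum_f x_{uhf},\\
c_{uh}&=\Pr\{u\text{ passes }h\}, & a_u&=\textstyle\sum_h x_{uh}.
\end{align*}
Then
\begin{equation}\label{eq:c}
c_{uh}=1-a_u+\sum_{h'>h}\sum_{f\in\mathcal F_h}x_{uh'f}.
\end{equation}
In the next two lemmas, assume that $a_u<1$ for all $u$. Give each link the charge
\[
\rho_{uh}=\frac{x_{uh}}{c_{uh}+x_{uh}}.
\]
We bound the charge from below at each AP and from above at each user.

\begin{lemma}\label{lem:ap}
\textit{For every $h\in\mathcal H_P$, we have $\sum_u\rho_{uh}\ge M$.}
\end{lemma}
\begin{IEEEproof}
Let $\varphi$ be the probability that $h$ is full. Let $x'_{uh}\le x_{uh}$ be the probability that $h$ is full and serves $u$. A user does not pass the AP that serves it, so $c_{uh}+x'_{uh}\le\varphi$ for every $P$-link $(u,h)$. In particular, $\varphi>0$. Since $x/(c+x)$ increases in $x$, we get $\rho_{uh}\ge x'_{uh}/\varphi$. Finally, $\sum_ux'_{uh}=M\varphi$.
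\end{IEEEproof}

\begin{lemma}\label{lem:user}
\textit{If $a_u\le\gamma$, then $\sum_h\rho_{uh}\le a_u/\gamma$.}
\end{lemma}
\begin{IEEEproof}
Write $a=a_u$ and $z=1-a$. Partition $[0,a)$ into intervals $I_h$ of lengths $x_{uh}$, placed from left to right in decreasing order of $h$. Split each $I_h$ into subintervals of lengths $x_{uhf}$, and color each subinterval by its type $f$. Let $y_f(s)$ be the length of color $f$ in $[0,s)$. Set
\[
g(s)=\sum_{f\in\mathcal F_h}y_f(s)\qquad\text{for }s\in I_h.
\]
By (\ref{eq:c}), $z+g$ rises with slope one from $c_{uh}$ to $c_{uh}+x_{uh}$ on $I_h$. Therefore
\begin{equation}\label{eq:ell}
\rho_{uh}=1-e^{-\ell_h},\qquad \ell_h=\int_{I_h}\frac{ds}{z+g(s)}.
\end{equation}

We claim that $E=\{s:g(s)\le\theta\}$ has length at most $G\theta$ for every $\theta\ge0$. Each $I_h$ contributes at most $\theta$, so $|E|\le\Delta\theta$. Each single color $f$ also contributes at most $\theta$, because $y_f(s)\le g(s)$ at points of color $f$. Now take $s\in E\cap I_h$. The $N$ colors in $\mathcal F_h$ together occupy length $g(s)\le\theta$ in $[0,s)$, and there are $F-N$ other colors. Thus $|E\cap[0,s)|\le(F-N+1)\theta$. Letting $s$ approach $\sup E$ proves the claim.

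So the sublevel sets of $g$ are no larger than those of $s\mapsto s/G$ on $[0,a)$. As $1/(z+\cdot)$ is decreasing,
\[
\sum_h\ell_h\le\int_0^a\frac{ds}{z+s/G}=G\ln\Big(1+\frac a{Gz}\Big).
\]
Pad the $\ell_h$ with zeros to $\Delta$ terms. Concavity of $1-e^{-\ell}$ and (\ref{eq:ell}) give
\[
\sum_h\rho_{uh}\le\psi(a)\triangleq\Delta\bigg[1-\Big(1-\frac a{G-(G-1)a}\Big)^{G/\Delta}\bigg].
\]
The expression in parentheses is nonnegative and concave on $[0,1]$, and $G/\Delta\le1$. Hence $\psi$ is convex. Moreover $\psi(0)=0$, and $\psi(\gamma)=1$ because $\gamma/(G-(G-1)\gamma)=\alpha$. It follows that $\psi(a)\le a/\gamma$ on $[0,\gamma]$.
\end{IEEEproof}

\begin{lemma}\label{lem:pool}
\textit{Let $\lambda\in\sigma\Lambda$ with $\sigma<\gamma$. There is $\epsilon>0$ such that, for every nonempty $P$ and every random $P$-greedy schedule $S$, some $j\in P$ satisfies $\mathbb E\mu_j(S)\ge\lambda_j+\epsilon$.}
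\end{lemma}
\begin{IEEEproof}
Suppose that $\mathbb E\mu_j(S)\le\lambda_j$ for all $j\in P$. Any schedule gives each user at most one unit, and gives $P$ at most $M|\mathcal H_P|$ units in total. Since $\lambda\in\sigma\Lambda$, we obtain $a_u\le\sigma<\gamma\le1$ and $\sum_ua_u\le\sigma M|\mathcal H_P|$. Lemmas \ref{lem:ap} and \ref{lem:user} yield
\[
M|\mathcal H_P|\le\sum_{u,h}\rho_{uh}\le\frac1\gamma\sum_ua_u\le\frac\sigma\gamma M|\mathcal H_P|,
\]
a contradiction. So $\max_{j\in P}(\mathbb E\mu_j(S)-\lambda_j)$ is positive. It is continuous on a compact set of distributions, and there are finitely many $P$. This gives $\epsilon$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:fluid}
We use the fluid method \cite{dai,dw} and include the version that we need. Fix $\tau\ge1$. Take $r_n\to\infty$ and sample paths of the scheme with $\|Q^n(0)\|\le r_n$, whose cumulative arrivals differ from $\lambda t$ by $o(r_n)$ uniformly in $t\le\lceil\tau r_n\rceil$. Let $T^n_S(t)$ count the uses of schedule $S$ before slot $t$.

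Increments are bounded. Along a subsequence, $Q^n(\lceil r_nt\rceil)/r_n$ and $T^n_S(\lceil r_nt\rceil)/r_n$ therefore converge uniformly on $[0,\tau]$ to Lipschitz functions $q$ and $T_S$. We call these a \textit{fluid limit}. For almost every $t$, the derivatives $\dot T_S(t)$ form a probability distribution, and
\begin{equation}\label{eq:fluid}
\dot q_j=\lambda_j-\sum_S\dot T_S\,\mu_j(S)\quad\text{whenever }q_j>0.
\end{equation}

\begin{lemma}\label{lem:fluid}
\textit{Suppose that, for some $\tau$, every fluid limit has $q(\tau)=0$. Then $Q(t)/t\to0$ almost surely for admissible traffic, and (\ref{eq:strong}) holds for i.i.d.\ requests.}
\end{lemma}
\begin{IEEEproof}
For the first claim, use one sample path with $r_n=n/\tau$.

For the second, compactness gives $R\ge1$ and $\kappa>0$ with the following property. If $r\ge R$, $\|Q(t)\|\le r$, and the cumulative arrivals over the next $\lceil\tau r\rceil$ slots stay within $\kappa r$ of their means, then $\|Q(t+\lceil\tau r\rceil)\|\le r/2$. Requests more than $\max_uD_u$ slots ahead are independent of the past. So the condition on the arrivals fails with conditional probability tending uniformly to zero as $r\to\infty$. Even when it fails, the final backlog is $O(r)$. After enlarging $R$, the conditional second moment of the final backlog is thus at most $r^2/2$.

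Let $t_0=0$, $b_k=\max\{R,\|Q(t_k)\|\}$ and $t_{k+1}=t_k+\lceil\tau b_k\rceil$. Then $\mathbb Eb_{k+1}^2\le R^2+\mathbb Eb_k^2/2$, so $\mathbb Eb_k^2$ is bounded. The sum of $\|Q(t)\|$ over the block $[t_k,t_{k+1})$ is $O(b_k^2)$. The first $T$ blocks cover the first $T$ slots, and (\ref{eq:strong}) follows.
\end{IEEEproof}

Take a fluid limit of the max rule and let $m=\max_jq_j$. Consider a time $t\in(0,\tau)$ at which $m>0$ and at which $m$, $q$ and all $T_S$ are differentiable. Let $P=\{j:q_j(t)=m(t)\}$. For $j\in P$, the function $m-q_j$ has a minimum at $t$, so $\dot q_j=\dot m$.

In a neighborhood of $t$ and for large $n$, the hypothesis of Lemma \ref{lem:greedy} holds. Hence every $S$ with $\dot T_S>0$ restricts to a $P$-greedy schedule. Lemma \ref{lem:pool} and (\ref{eq:fluid}) give $\dot m\le-\epsilon$. Since $m(0)\le1$, Lemma \ref{lem:fluid} applies with $\tau=1+1/\epsilon$.

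For $N=1$, the sum rule is the max rule. For $N=F$, the sum rule gives all links of user $u$ the weight $FV+\sum_fQ_{uf}$. An associated user receives a full unit of service whenever $\sum_fQ_{uf}\ge F$. The same argument therefore applies to the users' total backlogs, regarded as queues of a single type, for which $G=1$.
\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:upper}}\label{app:example}
We describe the case $M=1$. For general $M$, replace each user by $M$ copies with identical links and traffic, which move together in every schedule below.

\textit{Network.} Let $K=\Delta/G$. Take disjoint sets $Z$ and $X_{f,s}$, for $1\le f\le G$ and $1\le s\le K$, with
\[
|Z|=(\Delta-1)^K,\qquad |X_{f,s}|=\Delta^{K-s}(\Delta-1)^{s-1}.
\]
Let $\Omega$ be their union, let $n=|\Omega|$, and put $B_{f,s}=Z\cup\bigcup_{s'\ge s}X_{f,s'}$. Downward induction on $s$ gives $|B_{f,s}|=\Delta|X_{f,s}|$. In particular $|B_{f,1}|=\Delta^K$, while $|Z|=(1-\alpha)\Delta^K$. Hence
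\begin{equation}\label{eq:share}
\frac1n\sum_s|X_{f,s}|=\frac{\alpha}{1-\alpha+G\alpha}=\frac\gamma G.
\end{equation}

Choose a permutation $\pi_{f,s}$ of $\Omega$ that fixes every point outside $B_{f,s}$ and splits $B_{f,s}$ into cycles of length $\Delta$, each containing exactly one point of $X_{f,s}$.

The users are the bijections $u:\mathbb Z_n\to\Omega$. We write $u(t)$ for $u(t\bmod n)$. For each $(f,s)$, every orbit $\{\pi_{f,s}^j\circ u:0\le j<\Delta\}$ is an AP of \textit{class} $(f,s)$, linked to its $\Delta$ members. This AP caches type $f$ and the types $G+1,\dots,G+N-1$, which nobody requests. Number the APs so that smaller $s$ comes first.

Each user has one AP of each class, so the bipartite graph is $\Delta$-regular. It therefore splits into $\Delta$ perfect matchings. Using them equally often serves each queue $(u,f)$, $f\le G$, at rate $K/\Delta=1/G$. So the vector with these entries lies in $\Lambda$.

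\textit{Schedules.} In $S_t$, user $u$ downloads type $f$ from its AP of class $(f,s)$ if $u(t)\in X_{f,s}$, and is unserved if $u(t)\in Z$. By the choice of $\pi_{f,s}$, the class-$(f,s)$ AP of $u$ serves exactly one user if $u(t)\in B_{f,s}$, and none otherwise. Thus $S_t$ is feasible.

\textit{Traffic.} Fix $0<\delta<\min\{1/K,\varepsilon/G\}$. Say that queue $(u,f)$ is \textit{due at level $s$} in slot $t\ge1$ if $u(t)\in X_{f,s}$. In that case, set
\[
A_{uf}(t-1)=1+\delta(t-t')-\delta(s-s'),
\]
where $t'$ is the previous slot in which this queue was due and $s'$ was its level then. If there is no such slot, use $t'=0$ and $s'=K$. All other arrivals are zero.

This traffic is nonnegative, bounded and eventually periodic, and each user requests at most one type per slot. By telescoping and (\ref{eq:share}), each requested queue has rate $\gamma/G+\delta$. Hence $\lambda\in(\gamma+G\delta)\Lambda\subseteq(\gamma+\varepsilon)\Lambda$.

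\textit{Dynamics.} We show by induction that the scheme selects $S_t$ in every slot $t\ge1$. If it has done so before slot $t$, then a queue that is due at level $s$ has length
\begin{equation}\label{eq:due}
Q_{uf}(t)=1+\delta(t+K-s),
\end{equation}
and every other queue has length at most $\delta(t+K)<1+\delta t$. Under either rule, the weight of a link from $u$ to an AP of class $(f,s)$ is $Q_{uf}(t)$ plus a common constant. So the links of due queues are scanned first, in increasing order of the level at which the queue is due.

Suppose that the scan has so far accepted exactly the links of $S_t$ that it has met. Let $(u,h)$ be the next link, with $h$ of class $(f,s)$. If it belongs to $S_t$, it is accepted because $S_t$ is feasible. Otherwise, one of three cases occurs.
\begin{enumerate}
\item $u(t)\in B_{f,s}\setminus X_{f,s}$. Then $(u,f)$ is either not due or due at a level above $s$. In $S_t$, AP $h$ is filled by queues due at level $s$, whose links are strictly heavier. So $h$ is already full.
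\item $u(t)\in X_{f,s'}$ with $s'<s$. The link of $u$ in $S_t$ has the same weight and a smaller AP index. So $u$ is already associated.
\item $u(t)\in X_{f',s'}$ with $f'\ne f$. The link of $u$ in $S_t$ is strictly heavier. So $u$ is already associated.
\end{enumerate}
In each case $(u,h)$ is rejected. The scheme thus selects $S_t$, and (\ref{eq:due}) gives $Q_{uf}(t)/t\to\delta$ for every $u$ and $f\le G$.
\hfill\IEEEQED

\textit{The variants in Remark 2.} For i.i.d.\ traffic, draw $i_t$ uniformly and independently from $\mathbb Z_n$. On the requested queues, put $A(t-1)=\mu(S_{i_t})+\delta$. Break ties between users in favor of the lower level in $S_{i_t}$. The scan order is then as above, so the scheme selects $S_{i_t}$ and $Q(t)=\mu(S_{i_t})+\delta t$ on these queues.

For arbitrary tie-breaking, take the graph built with $G=\Delta$ and $K=1$, but use a single requested type, cached everywhere. Put $A(t-1)=\mu(S_t)+\delta$ on its queues. Inductively $Q(t)=\mu(S_t)+\delta t$, so the links of $S_t$ have maximum weight and may be scanned first. Every AP of an unserved user is then full, and the scheme selects $S_t$. Each user has arrival rate $\Delta/(2\Delta-1)+\delta$, whereas a perfect matching serves it at rate one.

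\section{Proof of Theorem \ref{thm:rates}}\label{app:rates}
\textit{Part (a).} Greedy selection over the intersection of two matroids collects at least half of the maximum weight \cite{kh}. Also, $w^{\max}\le w^{\rm sum}\le Nw^{\max}$. The chosen schedule therefore attains a fraction $\beta$ of the maximum of $\sum_j(V+Q_j)\mu_j(S)$, where $\beta=1/2$ for the max rule and $\beta=1/(2N)$ for the sum rule.

Let $\lambda\in\sigma\Lambda$ with $\sigma<\beta$. The term $V$ vanishes under fluid scaling, so (\ref{eq:fluid}) gives
\[
\frac d{dt}\frac{\|q\|^2}2\le(\sigma-\beta)\max_S\langle q,\mu(S)\rangle\le-c\|q\|
\]
almost everywhere, for a constant $c>0$. Lemma \ref{lem:fluid} applies.

We prove (b) and (c) together. For (b), set $\nu=1$ and $R=0$ throughout.

\textit{Network.} Let $W\ge7$ be odd, and put $\eta=1/W$ and $\theta=1-5\eta$. Take a complete $(W+1)$-ary tree of depth $W$, which has $k=(W+1)^W$ leaves. Each node at depth $j$ is an AP with \textit{base rate} $W^{-j}$.

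Each non-root node is the \textit{home} of one user. This user is linked to its home, to the parent of its home, and to a private \textit{spare} AP with the same base rate as its home. The root is the home of $k$ users, each linked to the root and to a different leaf. A home link has the base rate of its AP. Every other link has $\theta\nu$ times the base rate of its AP.

All APs cache type $0$ and a common set of $N-\nu$ types that nobody requests. Take two further disjoint sets $\mathcal B_0,\mathcal B_1$ of $\nu-1$ types each. This uses $N+\nu-1\le F$ types. An AP at depth $j$ also caches $\mathcal B_{j\bmod2}$. A user whose home is at depth $j$ requests type $0$ and the types in $\mathcal B_{j\bmod 2}$, which we call its \textit{ballast}. Its spare, if it has one, caches the other set. Since $W$ is odd, the home is the only AP of a user that caches any of its ballast.

\textit{Load.} Let $\bar\mu_u=1/k$ for a root user. For any other user, let $\bar\mu_u$ be the base rate of its home. Consider $W+1$ schedules that serve type $0$. In the $i$th, the user at the $i$th child of each internal node joins that node, all other non-root users join their spares, and the root users join their leaves. On average, a non-root user receives
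\[
\theta\nu\Big(\frac{1}{W+1}\,W\bar\mu_u+\frac W{W+1}\,\bar\mu_u\Big)=\frac{2\theta\nu W}{W+1}\,\bar\mu_u.
\]
A root user receives $\theta\nu W^{-W}\ge2\theta\nu\bar\mu_u$, since $(1+1/W)^W\ge2$. Hence $\bar\mu\in\frac{W+1}{2\theta\nu W}\Lambda$.

Set $\lambda_{u0}=\bar\mu_u+\delta$, and give each ballast queue the rate $(1-2\eta)\delta$. The region $\Lambda$ is convex and contains a strictly positive vector. So $\lambda\in(\frac1{2\nu}+\varepsilon)\Lambda$ if we take $W$ large and then $\delta>0$ small. Start each type-$0$ queue at $R$, each ballast queue at $(1-2\eta)R$, and all other queues at zero. Write $L(t)=R+\delta t$.

For admissible traffic there is an almost surely finite $\xi\ge0$, which does not depend on $V$ or $R$, such that for all $j$ and $t$,
\[
\Big|\sum_{s<t}A_j(s)-\lambda_jt\Big|\le d(t)\triangleq\xi+\frac{\eta\delta t}{6\nu}.
\]

\textit{Backlogs under home service.} Call a slot \textit{normal} if each tree AP serves type $0$ over a heaviest home link and no other link is used. Suppose that all slots before $t$ are normal, and write $d=d(t)$. Ballast has not been served, so each ballast queue is within $d$ of $(1-2\eta)L(t)$. We claim that
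\begin{equation}\label{eq:track}
|Q_{u0}(t)-L(t)|\le3+6\nu d.
\end{equation}

Consider the $m\in\{1,k\}$ home users of an AP with base rate $r\le1$. Each has type-$0$ arrival rate $r/m+\delta$. Their ballast totals differ by at most $2(\nu-1)d$. So in every slot before $t$, the served type-$0$ queue is within $2(\nu-1)d$ of the longest one. Compare users $u$ and $u'$ from the last slot in which $u'$ was served, or from slot $0$ if there is none. This gives
\[
Q_{u0}(t)-Q_{u'0}(t)\le 2(\nu-1)d+r+4d.
\]
The average of the $m$ queues is at least $L(t)-d$. It is at most $L(t)+d$ if no service has gone unused. Otherwise, in the last slot with unused service, all $m$ queues were below $r+2(\nu-1)d$. The average at time $t$ is then at most $2r+2\nu d+\delta t$. Combining the bounds on the differences and on the average proves (\ref{eq:track}).

\textit{Weights.} For (b), work on the event $3+6\xi\le\eta V$. Let $V'=V$ for the max rule and $V'=NV$ for the sum rule. By (\ref{eq:track}), every $V'+Q_{u0}(t)$ lies within a factor $1\pm\eta$ of $V'+L(t)$. Note that $\theta(1+\eta)<1-\eta$.

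For (c), work on the event $\max\{3+6\nu\xi,NV\}\le\eta R$. Then $|Q_{u0}(t)-L(t)|\le\eta L(t)$, and each ballast queue lies strictly between $(1-3\eta)L(t)$ and $(1-\eta)L(t)$. At an AP with base rate $r$, a home link weighs at least $r\nu(1-3\eta)L(t)$. Any other link weighs at most $r\nu\theta(1+2\eta)L(t)$. Note that $\theta(1+2\eta)<1-3\eta$.

In both cases, among links to APs of the same base rate, every home link is strictly heavier than every other link. Moreover, type $0$ is the unique longest queue of each user that has any backlog. If a user has none, its choice of type has no effect, and we count it as type $0$.

\textit{Slot $t$ is normal.} Suppose that the scan accepts a non-home link, and let $(u,h)$ be the first. If $h$ is a tree AP, its first home link was scanned earlier and accepted, so $h$ is full. If $h$ is a spare, the home link of $u$ was scanned earlier and accepted, so $u$ is not free. Both cases are impossible. Only home links are accepted, and slot $t$ is normal.

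By induction, all slots are normal on the stated event. Then (\ref{eq:track}) gives $\liminf_tQ_{u0}(t)/t\ge(1-\eta)\delta>0$. The probability of the event tends to one as $V\to\infty$ in (b), and as $R\to\infty$ in (c).
\hfill\IEEEQED

\end{document}
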